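# When is the minimum mean square estimator for a sublinear operator monotone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the minimum mean square estimator for a sublinear operator preserves order. Assume that the operator is continuous from above and proper, and that the space is atomless conditionally on the observed $\sigma$-algebra. We prove that the estimator is monotone if and only if the representing set of probabilities is stable and the conditional coherent risk measure is comonotonic additive. Under the same assumptions, the estimator is local if and only if the set is stable, and linear if and only if the observed $\sigma$-algebra is sufficient. If that $\sigma$-algebra is nontrivial, the tower property holds only for linear operators.

## 1 Introduction

A classical conditional expectation is a least squares projection, and it also preserves order: a larger random variable has a larger estimate. Nothing in the definition of a projection refers to order, so this property may be lost when the error is measured in another way.

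Ji and Sun [12] measure the error by a sublinear operator $\rho=\max_{P\in\mathcal P}E_P$. Their minimum mean square estimator $\rho(\xi|\mathcal C)$ minimizes $\rho[(\xi-\eta)^2]$ over bounded $\mathcal C$-measurable $\eta$. They proved existence and uniqueness when $\rho$ is continuous from above and proper. They also showed that the estimator respects constant bounds, is homogeneous, commutes with $\mathcal C$-measurable translations, and can differ from the conditional coherent risk measure
$$\Phi(\xi):=\operatorname*{ess\,sup}_{P\in\mathcal P}E_P[\xi|\mathcal C].$$
Similar lists of properties were obtained for unbounded variables in [10] and for convex operators in [11]. Monotonicity is on none of these lists, and it can fail (Example 2.4).

It is therefore natural to ask for which $\rho$ it holds. We answer this question, together with the same question for three other rules of conditional expectation. Suppose that $\rho$ is continuous from above and proper, and that the space is atomless conditionally on $\mathcal C$. Then we obtain the following equivalences.

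| The estimator is | if and only if | Theorem |
|---|---|---|
| local | $\mathcal P$ is stable, i.e. $\rho=\rho\circ\Phi$ | 3.3 |
| monotone | $\mathcal P$ is stable and $\Phi$ is comonotonic additive | 4.7 |
| linear | $\mathcal C$ is sufficient for $\mathcal P$ | 5.1 |
| time consistent ($\mathcal C$ nontrivial) | $\mathcal P$ has one element | 5.2 |

The second line is the main result. For trivial $\mathcal C$, it says that the estimator is monotone exactly when $\rho$ is the Choquet integral of a 2-alternating capacity (see Schmeidler [17]). Thus it is monotone for average value at risk, but not for relative entropy balls or for the $g$-expectation considered in [12].

We know of no earlier characterization of these properties for this estimator. The closest analogue is due to Huber and Strassen [9], who identified 2-alternation as the condition for least favourable pairs in minimax testing. Comonotonic additivity of the operator itself was studied by Chen, Chen and Davison [3] for $g$-expectations, and by Delbaen [6] for time consistent risk measures.

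Section 2 states the problem. Section 3 treats locality, which is needed in Section 4 for the main theorem. Section 5 deals with linearity and time consistency and gives examples.

## 2 Problem formulation

### 2.1 Preliminary

Let $(\Omega,\mathcal F,P_0)$ be a probability space and $\mathcal C$ a sub $\sigma$-algebra of $\mathcal F$. Write $\mathbb F=L^\infty(\mathcal F,P_0)$ and $\mathbb C=L^\infty(\mathcal C,P_0)$. Relations between random variables hold $P_0$-a.s., and measures are identified with their densities. The following assumption is in force throughout.

**(H1)** $\rho(\xi)=\max_{P\in\mathcal P}E_P[\xi]$, where $\mathcal P$ is a convex, weakly compact set of probabilities in $L^1(P_0)$, each equivalent to $P_0$ on $\mathcal C$.

By [12, Proposition 2.5], (H1) holds if $\rho$ is continuous from above and proper (all elements of $\mathcal P$ are equivalent to $P_0$). Properness is not needed when $\mathcal C$ is trivial. Under (H1), $\mathcal P$ is uniformly integrable and, by separation, contains every linear functional dominated by $\rho$.

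The second assumption is used only where it is mentioned.

**(H2)** Every $D\in\mathcal F$ has a subset $B\in\mathcal F$ with $P_0(B|\mathcal C)=\frac12P_0(D|\mathcal C)$.

This says that $\mathcal F$ is atomless conditionally on $\mathcal C$. It is equivalent to the existence of a uniform random variable independent of $\mathcal C$ [6, Section 2].

The map $\Phi:\mathbb F\to\mathbb C$ is monotone, subadditive and nonexpansive for $\|\cdot\|_\infty$. It satisfies $\Phi(c+\lambda X)=c+\lambda\Phi(X)$ for $c,\lambda\in\mathbb C$ with $\lambda\ge0$.

**Definition 2.1.** We call $\mathcal P$ *stable* if $\rho(X)=\rho(\Phi(X))$ for all $X\in\mathbb F$. We call $\Phi$ *comonotonic additive* if $\Phi(X+Y)=\Phi(X)+\Phi(Y)$ whenever $(X(\omega)-X(\omega'))(Y(\omega)-Y(\omega'))\ge0$ for all $\omega,\omega'$.

Stability is meant here in the recursive form of [1]. The word has a different meaning in [10, Definition 2.5].

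Put $\mathcal P(X):=\{P\in\mathcal P:E_P[X]=\rho(X)\}$. Let $\mathbb S$ be the set of $X\in\mathbb F$ which strongly expose $\mathcal P$. By Theorem A.1, it is a dense $G_\delta$ subset of $\mathbb F$. For $X\in\mathbb S$, the set $\mathcal P(X)$ has a single element $P_X$, and
$$\|X_n-X\|_\infty\to0,\quad P_n\in\mathcal P(X_n)\quad\Longrightarrow\quad P_n\to P_X\ \text{ in }L^1(P_0).\tag{2.1}$$
Adding a constant to $X$, or multiplying it by a positive constant, changes neither membership of $\mathbb S$ nor $P_X$.

A *sign* is a random variable with values in $\{-1,1\}$.

**Lemma 2.2.** *Assume (H2). Let $P,Q\in\mathcal P$ and $w\in\mathbb F$ with $w\ge1$.*

*i) If $\varphi\in\mathbb F$ and $|\varphi|\le1$, there is a sign $\epsilon$, equal to $\varphi$ on $\{|\varphi|=1\}$, such that $E_R[\epsilon w|\mathcal C]=E_R[\varphi w|\mathcal C]$ for $R=P,Q$.*

*ii) If $E_Q[\epsilon w|\mathcal C]=0$ for every sign with $E_P[\epsilon w|\mathcal C]=0$, then $E_P[\,\cdot\,|\mathcal C]=E_Q[\,\cdot\,|\mathcal C]$ on $\mathbb F$.*

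**Proof.** For i), apply Theorem A.2 to $w\,dP/dP_0$ and $w\,dQ/dP_0$ and use Bayes' formula. For ii), take $|Y|\le\frac12$ and apply i) to $\varphi=(Y-E_P[Y|\mathcal C])/w$. ∎

### 2.2 Minimum mean square estimator

We shall use the saddle point description of [12] in the following form.

**Lemma 2.3.** *For $\xi\in\mathbb F$, the function $\eta\mapsto\rho[(\xi-\eta)^2]$ has a unique minimizer $\rho(\xi|\mathcal C)$ in $\mathbb C$. Moreover, $\eta=\rho(\xi|\mathcal C)$ if and only if $\eta=E_P[\xi|\mathcal C]$ for some $P\in\mathcal P((\xi-\eta)^2)$.*

**Proof.** A minimizer exists by [12, Theorem 3.2]. The minimax theorem and compactness give $\hat P\in\mathcal P$ such that every minimizer $\eta$ satisfies
$$E_{\hat P}[(\xi-\eta)^2]\le\rho[(\xi-\eta)^2]=\inf_{\zeta\in\mathbb C}E_{\hat P}[(\xi-\zeta)^2].$$
So equality holds and $\eta=E_{\hat P}[\xi|\mathcal C]$. Conversely, if $P$ is as stated, then $\rho[(\xi-\zeta)^2]\ge E_P[(\xi-\zeta)^2]\ge\rho[(\xi-\eta)^2]$ for all $\zeta\in\mathbb C$. ∎

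As in [12, Proposition 5.1], it follows that $\xi\ge0$ implies $\rho(\xi|\mathcal C)\ge0$, and that
$$\rho(a\xi+c|\mathcal C)=a\rho(\xi|\mathcal C)+c,\qquad a\in\mathbb R,\ c\in\mathbb C.\tag{2.2}$$
We write $m(\xi)$ for the estimator with respect to the trivial $\sigma$-algebra.

**Example 2.4.** On three points, let $\mathcal P$ be the segment joining $(\frac25,\frac15,\frac25)$ and $(\frac1{10},\frac45,\frac1{10})$. Then
$$m(4,0,1)=\tfrac{17}{10}>\tfrac53=m(4,0,2).$$
Indeed, in both cases the stated value $\eta$ lies between the two extreme means, and $E_P[(\xi-\eta)^2]$ is constant on $\mathcal P$. So Lemma 2.3 applies.

We call the estimator *monotone* if $\xi\le\xi'$ implies $\rho(\xi|\mathcal C)\le\rho(\xi'|\mathcal C)$. We call it *local* if $\rho(\mathbf I_A\xi|\mathcal C)=\mathbf I_A\rho(\xi|\mathcal C)$ for all $A\in\mathcal C$ and $\xi\in\mathbb F$.

**Problem 2.5.** Find all $\rho$ for which the estimator is monotone.

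## 3 Locality and stability

**Lemma 3.1.** *A monotone estimator is local.*

**Proof.** Suppose $\xi=\xi'$ on $A\in\mathcal C$. Then $|\xi-\xi'|\le M\mathbf I_{A^c}$ for a constant $M$. By monotonicity and (2.2), the two estimators agree on $A$. Now compare $\mathbf I_A\xi$ with $\xi$ on $A$, and with $0$ on $A^c$. ∎

**Lemma 3.2.** *Suppose that $\mathcal P$ is stable. Then*
$$E_P[X|\mathcal C]=\Phi(X)\quad\text{for all }X\in\mathbb F,\ P\in\mathcal P(X).\tag{3.1}$$
*If $\eta=\rho(\xi|\mathcal C)$, then $\rho(\lambda\xi|\mathcal C)=\lambda\eta$ for all $\lambda\in\mathbb C$, and*
$$\Phi[(\xi-\zeta)^2]\ge\Phi[(\xi-\eta)^2]+(\eta-\zeta)^2,\qquad\zeta\in\mathbb C.\tag{3.2}$$

**Proof.** For $P\in\mathcal P(X)$ we have $\rho(X)=E_P[X]\le E_P[\Phi(X)]\le\rho(\Phi(X))=\rho(X)$. This gives (3.1).

Take $P$ as in Lemma 2.3. For $\lambda,\zeta\in\mathbb C$, (3.1) yields
$$\Phi[(\lambda\xi-\zeta)^2]\ge E_P[(\lambda\xi-\zeta)^2|\mathcal C]=\Phi[(\lambda\xi-\lambda\eta)^2]+(\lambda\eta-\zeta)^2 .$$
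The case $\lambda=1$ is (3.2). Dropping the last term and applying $\rho$ shows that $\lambda\eta$ is the estimator of $\lambda\xi$. ∎

For the converse, note that the worst case measure for $\xi^2$ does not depend on the sign of $\xi$. By varying the sign, we can recover its conditional expectation from the estimator. The remaining argument is in the spirit of Leontief's separability criterion [14].

**Theorem 3.3.** *If $\mathcal P$ is stable, then the estimator is local. Under (H2), the converse holds.*

**Proof.** The first statement is contained in Lemma 3.2. Assume (H2) and locality.

*Step 1.* Let $c,\lambda\in\mathbb C$ be simple, with $\lambda>0$. Suppose that $X$ and $Z=c+\lambda X$ both belong to $\mathbb S$. We claim that
$$E_{P_Z}[\,\cdot\,|\mathcal C]=E_{P_X}[\,\cdot\,|\mathcal C].$$
Let $(A_j)$ be a finite $\mathcal C$-measurable partition on which $c,\lambda$ take the values $c_j,\lambda_j$. After adding a constant to $c$, we have $X_j:=c_j+\lambda_jX\ge1$ for all $j$. Note that $P_X\in\mathcal P(X_j)$.

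Let $\epsilon$ be a sign with $E_{P_X}[\epsilon\sqrt Z|\mathcal C]=0$. By Lemma 2.2 i), choose signs $\epsilon_j$ with $E_{P_X}[\epsilon_j\sqrt{X_j}|\mathcal C]=0$. Put
$$\xi_j=(\epsilon\mathbf I_{A_j}+\epsilon_j\mathbf I_{A_j^c})\sqrt{X_j}.$$
Then $\rho(\xi_j|\mathcal C)=0$ by Lemma 2.3. Since $\epsilon\sqrt Z=\xi_j$ on $A_j$, locality gives $\rho(\epsilon\sqrt Z|\mathcal C)=0$. As $\mathcal P(Z)=\{P_Z\}$, Lemma 2.3 gives $E_{P_Z}[\epsilon\sqrt Z|\mathcal C]=0$. The claim follows from Lemma 2.2 ii).

*Step 2.* Fix $X\in\mathbb S$, and put
$$\eta=E_{P_X}[X|\mathcal C],\qquad\mathcal Q=\{Q\in\mathcal P:E_Q[X|\mathcal C]=\eta\}.$$
We show that $\mathcal Q$ meets $\mathcal P(c+\lambda X)$ for all $c,\lambda\in\mathbb C$ with $\lambda\ge0$.

Approximate $c$ and $\lambda$ uniformly by simple $c_n,\lambda_n\in\mathbb C$ with $\lambda_n>0$. The map $Y\mapsto c_n+\lambda_nY$ is a homeomorphism of $\mathbb F$. By Baire's theorem, there are $X_n\to X$ such that $X_n$ and $Z_n=c_n+\lambda_nX_n$ belong to $\mathbb S$. By Step 1, (2.1) and Bayes' formula,
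$$\eta_n:=E_{P_{Z_n}}[X|\mathcal C]=E_{P_{X_n}}[X|\mathcal C]\longrightarrow\eta$$
boundedly and in $P_0$-probability.

A subsequence of $P_{Z_n}$ converges weakly to some $Q$, and $Q\in\mathcal P(c+\lambda X)$. For $A\in\mathcal C$, uniform integrability gives
$$E_{P_{Z_n}}[\mathbf I_A(X-\eta)]=E_{P_{Z_n}}[\mathbf I_A(\eta_n-\eta)]\to0.$$
Hence $Q\in\mathcal Q$.

*Step 3.* By Step 2, $\rho(c+\lambda(X-\eta))=\max_{Q\in\mathcal Q}E_Q[c]$. The right side does not depend on $\lambda$, so
$$\rho(c+\lambda(X-\eta))=\rho(c),\qquad c,\lambda\in\mathbb C,\ \lambda\ge0.$$
Taking $c=0$ and $\lambda=\mathbf I_A$ shows that $E_P[X|\mathcal C]\le\eta$ for every $P\in\mathcal P$. Thus $\eta=\Phi(X)$. Taking $c=\eta$ and $\lambda=1$ gives $\rho(X)=\rho(\Phi(X))$. Since $\mathbb S$ is dense, $\mathcal P$ is stable. ∎

## 4 Characterization of monotonicity

### 4.1 A four point inequality

As usual in comparative statics [18], we compare two minimizers through an inequality between four values of the objective. The difficulty here is that the square is not a monotone function.

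**Lemma 4.1.** *Suppose that $\Phi$ is comonotonic additive. If $u\le u'$ in $\mathbb F$ and $0\le c\in\mathbb C$, then*
$$\Phi[u'^2]+\Phi[(u+c)^2]\le\Phi[(u'+c)^2]+\Phi[u^2].\tag{4.1}$$

**Proof.** We first recall why $\Phi$ is submodular. For events $A,B$,
$$\Phi(\mathbf I_{A\cup B})+\Phi(\mathbf I_{A\cap B})=\Phi(\mathbf I_A+\mathbf I_B)\le\Phi(\mathbf I_A)+\Phi(\mathbf I_B).$$
Summing over level sets gives $\Phi(Y\vee Z)+\Phi(Y\wedge Z)\le\Phi(Y)+\Phi(Z)$ for nonnegative integer valued $Y,Z\in\mathbb F$. Scaling, translation and uniform approximation extend this to $\mathbb F$. Applied to $Y-c$ and $Z$, it gives the translation submodularity inequality (cf. [16])
$$\Phi(Y\wedge(Z+c))+\Phi((Y-c)\vee Z)\le\Phi(Y)+\Phi(Z).\tag{4.2}$$

Fix a real $s\ge0$ and set
$$Y_1=|u'+c|\vee s,\quad Y_2=|u|\vee s,\quad M_1=Y_1\wedge(Y_2+c),\quad M_2=Y_2\wedge(Y_1+c).$$
Then $Y_1\wedge(M_2+c)=M_1$ and $Y_2\wedge(M_1+c)=M_2$. Apply (4.2) to $(Y_1,M_2)$ and to $(Y_2,M_1)$, and add. The terms $\Phi(M_1)$ and $\Phi(M_2)$ cancel, leaving
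$$\Phi(V_1)+\Phi(V_2)\le\Phi(Y_1)+\Phi(Y_2),$$
where
$$V_1=\big((Y_1-c)\vee Y_2\big)\wedge(Y_1+c),\qquad V_2=\big((Y_2-c)\vee Y_1\big)\wedge(Y_2+c).$$
We have $|u'|\vee s\le V_1$, because
$$u'\le Y_1-c,\qquad(-u')\vee s\le Y_2,\qquad|u'|\vee s\le Y_1+c.$$
Likewise $|u+c|\vee s\le V_2$, because
$$-u-c\le Y_2-c,\qquad(u+c)\vee s\le Y_1,\qquad|u+c|\vee s\le Y_2+c.$$
So (4.1) holds when the function $x^2$ is replaced by $(|x|-s)^+=(|x|\vee s)-s$.

By comonotonic additivity, it then holds for $2h\sum_{k\ge0}(|x|-kh)^+$, for every $h>0$. As $h\downarrow0$, these functions tend to $x^2$ uniformly on bounded sets. ∎

### 4.2 A finite dimensional problem

Let $K$ be a nonempty compact convex subset of $\{p\in\mathbb R_+^N:\sum_jp_j=w\}$, where $w\ge0$. Put $r(x)=\max_{p\in K}x\cdot p$, and let $e_1,\dots,e_N$ be the standard basis. The function $r$ is differentiable almost everywhere. It is differentiable at $x$ exactly when the maximizer is unique, and that maximizer is then $\nabla r(x)$. The gradient is continuous on its domain.

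We call an index $i$ a *peak* of $\varphi\in\mathbb R^N$ if $|\varphi_i|=\max_j|\varphi_j|>0$.

**Definition 4.2.** We say that $K$ has the *sign property* if
$$\varphi\cdot\nabla r(x)>0>\varphi\cdot\nabla r(x')\tag{4.3}$$
never holds when $i$ is a peak of $\varphi$, $x'=x+t\varphi_ie_i$ with $t>0$, and $r$ is differentiable at $x$ and $x'$.

**Lemma 4.3.** *If $K$ has the sign property, then it is a polytope.*

**Proof.** We use induction on $N$. If $N=1$ or $w=0$, then $K$ is a point. Otherwise, let $K_j^{\pm}$ be the face of $K$ on which $\pm p_j$ is maximal.

We first show that $K_j^\pm$, with its $j$th coordinate deleted, has the sign property. Suppose that $y,y',\varphi$ violate it, and insert a zero $j$th coordinate in each. Choose $z_n\to0$ such that $r$ is differentiable at
$$x_n=y\pm ne_j+z_n\qquad\text{and}\qquad x_n'=y'\pm ne_j+z_n.$$
For $q\in K_j^\pm$ we have $x_n\cdot\nabla r(x_n)\ge x_n\cdot q$. Hence every limit point of $\nabla r(x_n)$ lies in $K_j^\pm$ and maximizes $y$ there. So $\nabla r(x_n)$ converges to the unique such maximizer, and similarly for $x_n'$. For large $n$, the triple $x_n,x_n',\varphi$ violates the sign property of $K$. By induction, all the faces $K_j^\pm$ are therefore polytopes.

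By Fubini's theorem, almost every $x$ has distinct coordinates and is such that $r$ is differentiable at $x$ and at almost every point of each line $x+\mathbb Re_i$. Fix such an $x$, and put
$$p=\nabla r(x),\qquad\varphi=x-\frac{x\cdot p}{w}\mathbf 1,\qquad\mathbf 1=(1,\dots,1).$$
Choose a peak $i$ of $\varphi$, with $\varphi_i>0$ if possible. For small $\delta>0$, the index $i$ is a peak of $\varphi+\delta\mathbf 1$ with the same sign, and $(\varphi+\delta\mathbf 1)\cdot p=\delta w>0$.

Let $p'=\nabla r(x+t\varphi_ie_i)$, which exists for almost every $t>0$. The sign property gives $(\varphi+\delta\mathbf 1)\cdot p'\ge0$. Letting $\delta\downarrow0$, we get $x\cdot p'\ge x\cdot p$, so $p'=p$. Letting $t\to\infty$, we get $p\in K_i^+\cup K_i^-$.

Thus $K$ and the convex hull of the faces $K_j^\pm$ have the same support function almost everywhere. The two sets coincide. ∎

**Lemma 4.4.** *Suppose that $w=1$, that $K$ has the sign property, and that every point of $K$ has at least five nonzero coordinates. Then $r$ is linear on each cone $\{x_{\pi(1)}\ge\dots\ge x_{\pi(N)}\}$, where $\pi$ is a permutation.*

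**Proof.** Let $[p,p']$ be an edge of the polytope $K$. Put
$$d=p'-p,\quad q=\tfrac12(p+p'),\quad J=\{i:d_i\ne0\},\quad L=\{\varphi:\varphi\cdot p=\varphi\cdot p'=0\}.$$
We claim that
$$\text{no }\varphi\in L\text{ has an element of }J\text{ as its only peak.}\tag{4.4}$$
Suppose that $i\in J$ is the only peak of $\varphi\in L$. We may assume $\varphi_id_i>0$. Choose $z$ whose set of maximizers in $K$ is $[p,p']$. For small $t>0$,
$$\nabla r(z-t\varphi_ie_i)=p,\qquad\nabla r(z+t\varphi_ie_i)=p'.$$
Since $p$ and $p'$ are linearly independent, there is $\psi$ with $\psi\cdot p=1$ and $\psi\cdot p'=-1$. For small $\delta>0$, the vector $\varphi+\delta\psi$ violates the sign property. This proves (4.4).

Next suppose that $|J|\ge3$. Then $L$ contains a nonzero vector supported in $J$. All vectors of $L$ near it have their peaks in $J$, so by (4.4) they have at least two peaks. An open subset of $L$ is thus covered by the finitely many hyperplanes $\varphi_i=\pm\varphi_j$, $i\ne j$. One of them must contain $L$, which means that
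$$e_i-e_j=\alpha d+\beta q\qquad\text{or}\qquad e_i+e_j=\alpha d+\beta q$$
for some $\alpha,\beta\in\mathbb R$.

Sum the coordinates. In the first case $\beta=0$, so $|J|=2$, a contradiction. In the second case $\beta=2$, and $\alpha d_k=-2q_k$ for $k\ne i,j$. Choose distinct indices $k_1,k_2,k_3\notin\{i,j\}$ with $0<q_{k_1}\le q_{k_2}\le q_{k_3}$. Then $\alpha\ne0$, these indices belong to $J$, and
$$e_{k_1}-\frac{q_{k_1}}{q_{k_2}+q_{k_3}}(e_{k_2}+e_{k_3})\in L.$$
The only peak of this vector is $k_1$, contrary to (4.4).

Hence every edge is parallel to some $e_i-e_j$. This is the known edge description of base polytopes (see [8]), and the conclusion follows directly. A vector with distinct coordinates is orthogonal to no edge, so its maximizer is a single vertex. That vertex is locally constant, and therefore constant on the interior of each cone. ∎

### 4.3 The main theorem

**Lemma 4.5.** *Suppose that $\mathcal P$ is stable and $\xi^2\in\mathbb S$. Put $\eta=\rho(\xi|\mathcal C)$ and $\mu=E_{P_{\xi^2}}[\xi|\mathcal C]$. Then $\eta>0$ on $\{\mu>0\}$ and $\eta<0$ on $\{\mu<0\}$.*

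**Proof.** By (3.2) and (3.1),
$$\Phi(\xi^2)\ge E_{P_{\xi^2}}[(\xi-\eta)^2|\mathcal C]+\eta^2=\Phi(\xi^2)-2\eta\mu+2\eta^2.$$
So $\eta\ge0$ on $\{\mu>0\}$.

Let $A=\{\mu>0,\eta=0\}$ and $s>0$. We have $\Phi[(\xi-s\mathbf I_A)^2]\ge\Phi(\xi^2)$, by (3.2) on $A$ and with equality off $A$. For $P_s\in\mathcal P((\xi-s\mathbf I_A)^2)$, stability gives
$$E_{P_s}[(\xi-s\mathbf I_A)^2]\ge\rho(\xi^2)\ge E_{P_s}[\xi^2].$$
Hence $2E_{P_s}[\xi\mathbf I_A]\le s$. Letting $s\downarrow0$ and using (2.1), we get $E_{P_{\xi^2}}[\mu\mathbf I_A]\le0$. Thus $A$ is null. For the second assertion, replace $\xi$ by $-\xi$. ∎

Let $A_1,\dots,A_N$ be an $\mathcal F$-measurable partition of $\Omega$, and write $X_x=\sum_jx_j\mathbf I_{A_j}$ for $x\in\mathbb R^N$. Choose versions $r(\omega,x)$ of $\Phi(X_x)$ for rational $x$. Outside a null set, they are subadditive, homogeneous for positive rational factors, and bounded above by $\max_jx_j$. They extend by continuity to the support function of a compact convex set $K(\omega)$ of probability vectors.

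For each real $x$, we have $r(\cdot,x)=\Phi(X_x)$ a.s. For each $P\in\mathcal P$, the vector $(P(A_j|\mathcal C))_j$ belongs to $K$ a.s.

**Lemma 4.6.** *Assume (H2). If the estimator is monotone, then $K(\omega)$ has the sign property for almost every $\omega$.*

**Proof.** By Lemma 3.1 and Theorem 3.3, $\mathcal P$ is stable. By Fubini's theorem, there is $x_0$ such that, a.s., $r(\omega,\cdot)$ is differentiable at every point of $x_0+\mathbb Q^N$.

Suppose that the sign property fails at such an $\omega$. By scaling $\varphi$, and replacing $(x,x',\varphi)$ by $(x',x,-\varphi)$ if necessary, we may assume that $\varphi\in[-1,1]^N$ and $\varphi_i=1$. By continuity of the gradient, we may also assume that $x\in x_0+\mathbb Q^N$ and that $\varphi$ and $t$ are rational. There are only countably many such data. So it suffices to fix them and show that (4.3) has probability zero.

By Baire's theorem, choose $U_n\to0$ in $\mathbb F$ such that $X_x+U_n$ and $X_{x'}+U_n$ belong to $\mathbb S$. Let $P_n,P_n'$ be their maximizing measures, and put
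$$p_n=(P_n(A_j|\mathcal C))_j,\qquad p_n'=(P_n'(A_j|\mathcal C))_j.$$
By (3.1), $x\cdot p_n\ge r(x)-2\|U_n\|_\infty$. Since $p_n\in K$, it follows that $p_n\to\nabla r(x)$ a.s. Similarly, $p_n'\to\nabla r(x')$ a.s.

Fix $n$. Lemma 2.2 i), applied to $X_\varphi$ with $w=1$, gives a sign $\epsilon$ such that
$$\epsilon=1\text{ on }A_i,\qquad E_{P_n}[\epsilon|\mathcal C]=\varphi\cdot p_n,\qquad E_{P_n'}[\epsilon|\mathcal C]=\varphi\cdot p_n'.$$
For small $\delta>0$, define
$$\xi=\epsilon\sqrt{1+\delta(X_x+U_n)},\qquad\xi'=\epsilon\sqrt{1+\delta(X_{x'}+U_n)}.$$
Since $X_{x'}-X_x=t\mathbf I_{A_i}$, we have $\xi\le\xi'$. Their squares belong to $\mathbb S$, with maximizing measures $P_n$ and $P_n'$. By monotonicity and Lemma 4.5, the event
$$\{E_{P_n}[\xi|\mathcal C]>0>E_{P_n'}[\xi'|\mathcal C]\}$$
is null.

As $\delta\downarrow0$, both $\xi$ and $\xi'$ tend uniformly to $\epsilon$. So $\{\varphi\cdot p_n>0>\varphi\cdot p_n'\}$ is null. Letting $n\to\infty$ proves the lemma. ∎

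**Theorem 4.7.** *Under (H1) and (H2), the following are equivalent.*

*i) The estimator is monotone.*

*ii) $\|\rho(\xi|\mathcal C)-\rho(\xi'|\mathcal C)\|_\infty\le\|\xi-\xi'\|_\infty$ for all $\xi,\xi'\in\mathbb F$.*

*iii) $\mathcal P$ is stable and $\Phi$ is comonotonic additive.*

*Assumption (H2) is needed only for i) $\Rightarrow$ iii).*

**Proof.** i) $\Leftrightarrow$ ii). This is the argument of Crandall and Tartar [5]. Put $a=\|\xi-\xi'\|_\infty$. Under i), the bounds $\xi'-a\le\xi\le\xi'+a$ and (2.2) give ii). Conversely, if $\xi\le\xi'$, then $\|\xi+a-\xi'\|_\infty\le a$. So ii) gives $\rho(\xi|\mathcal C)+a-\rho(\xi'|\mathcal C)\le a$.

iii) $\Rightarrow$ i). Let $\xi\le\xi'$ have estimators $\eta,\eta'$. Apply Lemma 4.1 with $u=\xi-\eta$, $u'=\xi'-\eta$ and $c=(\eta-\eta')^+$. On $\{c>0\}$ we obtain
$$\Phi[(\xi'-\eta)^2]+\Phi[(\xi-\eta')^2]\le\Phi[(\xi'-\eta')^2]+\Phi[(\xi-\eta)^2].$$
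By (3.2), the left side is at least the right side plus $2c^2$. Hence $c=0$.

i) $\Rightarrow$ iii). Stability follows from Lemma 3.1 and Theorem 3.3. By (H2), for each $n$ there is a partition $B_1,\dots,B_{2^n}$ with $P_0(B_l|\mathcal C)=2^{-n}$. Put $b_n=\max_l\Phi(\mathbf I_{B_l})$.

Choosing a maximizing index $\mathcal C$-measurably, we find an event $D_n$ with $P_0(D_n)=2^{-n}$ and $b_n=\Phi(\mathbf I_{D_n})$. For a fixed $P\in\mathcal P$, stability and uniform integrability give
$$E_P[b_n]\le\rho(\mathbf I_{D_n})\to0.$$
By (H1), $P_0(b_n\le\frac15)\to1$.

Let $X,Y$ be simple and comonotonic. Let $(A_j)$ consist of the nonempty cells of the partition generated by $X$, $Y$ and the $B_l$. Then $X=X_x$ and $Y=X_y$, where $x$ and $y$ lie in a common cone of Lemma 4.4.

On $\{b_n\le\frac15\}$, each $p\in K(\omega)$ satisfies $p_j\le r(e_j)\le\frac15$, and so has at least five nonzero coordinates. By Lemmas 4.6 and 4.4,
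$$\Phi(X+Y)=\Phi(X)+\Phi(Y)$$
a.s. on this event. Letting $n\to\infty$ gives the equality a.s. For general comonotonic $X,Y$, apply it to $\lfloor kX\rfloor/k$ and $\lfloor kY\rfloor/k$ and let $k\to\infty$. ∎

**Remark 4.8.** Under iii), Jensen's inequality $f(\rho(\xi|\mathcal C))\le\rho(f(\xi)|\mathcal C)$ holds for every convex $f:\mathbb R\to\mathbb R$. To see this, write $f$ as a countable supremum of affine functions and use (2.2).

**Remark 4.9.** Assumption (H2) cannot be omitted. On three points, let $\mathcal P$ be the segment joining $P=(\frac12,\frac14,\frac14)$ and $(\frac23,\frac16,\frac16)$. Its elements are mixtures of $P$ with the point mass at the first point. Since $(\xi_1-E_P[\xi])^2\le\operatorname{Var}_P(\xi)$, Lemma 2.3 gives $m=E_P$, which is monotone. However,
$$\rho(1,2,0)=1<\tfrac{13}{12}=\rho(0,1,0)+\rho(1,1,0).$$

## 5 Further properties of the minimum mean square estimator

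We call $\mathcal C$ *sufficient* for $\mathcal P$ if, for each $\xi\in\mathbb F$, $E_P[\xi|\mathcal C]$ does not depend on $P\in\mathcal P$.

**Theorem 5.1.** *Under (H1) and (H2), the following are equivalent: i) the estimator is subadditive; ii) it is linear; iii) $\mathcal C$ is sufficient for $\mathcal P$.*

**Proof.** An odd subadditive map is additive, so i) and ii) are equivalent by (2.2). Lemma 2.3 shows that iii) implies ii).

Assume ii). The estimator is positive and linear, hence monotone. So it is local, and $\mathcal P$ is stable. Fix $R\in\mathcal P$. The linear functional $\xi\mapsto E_R[\rho(\xi|\mathcal C)]$ is bounded above by $E_R[\Phi(\xi)]\le\rho(\xi)$. It therefore equals $E_Q$ for some $Q\in\mathcal P$. We have $Q=R$ on $\mathcal C$, and locality gives $\rho(\xi|\mathcal C)=E_Q[\xi|\mathcal C]$.

Let $P\in\mathcal P$, and let $\epsilon$ be a sign with $E_P[\epsilon|\mathcal C]=0$. Since $\mathcal P(\epsilon^2)=\mathcal P$, Lemma 2.3 gives $E_Q[\epsilon|\mathcal C]=\rho(\epsilon|\mathcal C)=0$. Lemma 2.2 ii) now yields iii). ∎

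Ji and Sun point out that time consistency fails in general. Under (H2), one intermediate $\sigma$-algebra is enough to make it fail for every nonlinear $\rho$.

**Theorem 5.2.** *Assume (H1) and (H2), and suppose that $\mathcal C$ contains an event of $P_0$-probability strictly between $0$ and $1$. Then*
$$m(\rho(\xi|\mathcal C))=m(\xi)\quad\text{for all }\xi\in\mathbb F\tag{5.1}$$
*if and only if $\mathcal P$ has one element.*

**Proof.** Only necessity needs proof. For an event $B$ and a real $\eta$, we have $(\mathbf I_B-\eta)^2=(1-2\eta)\mathbf I_B+\eta^2$. By Lemma 2.3, $m(\mathbf I_B)$ is the point of the interval $\{P(B):P\in\mathcal P\}$ nearest to $\frac12$. In particular, $m(\mathbf I_B)\ge\min\{\frac12,\rho(\mathbf I_B)\}$.

Let $A\in\mathcal C$ and $P\in\mathcal P(\mathbf I_A)$. Take any sign $\epsilon$ with $E_P[\epsilon|\mathcal C]=0$; one exists by Lemma 2.2. Put $B=A\cap\{\epsilon=1\}$. Then
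$$(2\mathbf I_B-\mathbf I_A)^2=\mathbf I_A,\qquad E_P[2\mathbf I_B|\mathcal C]=\mathbf I_A.$$
So $\rho(2\mathbf I_B|\mathcal C)=\mathbf I_A$, and (5.1) gives
$$m(\mathbf I_A)=2m(\mathbf I_B)\ge\min\{1,2\rho(\mathbf I_B)\}\ge\rho(\mathbf I_A).\tag{5.2}$$
The same holds for $A^c$, and $m(\mathbf I_A)+m(\mathbf I_{A^c})=1$. Hence $\rho(\mathbf I_A)+\rho(\mathbf I_{A^c})\le1$, and all elements of $\mathcal P$ agree on $\mathcal C$.

We may therefore use any $P\in\mathcal P$ in (5.2). If $P(A)<1$, we get $2\rho(\mathbf I_B)\le P(A)$. This means that $E_Q[\epsilon\mathbf I_A]\le0$ for all $Q\in\mathcal P$. Replacing $\epsilon$ by $-\epsilon$ gives equality.

Since $\mathcal C$ is nontrivial, every event in $\mathcal C$ is a disjoint union of two events in $\mathcal C$ of probability less than one. Thus $E_Q[\epsilon|\mathcal C]=0$. By Lemma 2.2 ii), $P$ and $Q$ have the same conditional expectation. They agree on $\mathcal C$, so $P=Q$. ∎

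We now apply Theorem 4.7 to three standard models.

**Example 5.3.** Let $0\le a<1<b$, and
$$\mathcal P=\{P:\ a\le dP/dP_0\le b,\ P=P_0\text{ on }\mathcal C\}.$$
Then $\rho(\xi)=E_{P_0}[\Phi(\xi)]$, so $\mathcal P$ is stable. The map $\Phi$ is a convex combination of the conditional expectation and the conditional average value at risk at level $(1-a)/(b-a)$. It is therefore comonotonic additive, and the estimator is monotone. Under (H2) it is not linear, by Theorem 5.1.

**Example 5.4.** Let $P_0$ be atomless and $\mathcal C$ trivial. Let $\mathcal P$ consist of the probabilities whose relative entropy with respect to $P_0$ is at most $\kappa>0$.

If $0<P_0(A)<e^{-\kappa}$, strict convexity of entropy shows that the density maximizing $P(A)$ is constant on $A$ and on $A^c$, and larger on $A$. Two such events $A\subset B$ with different probabilities have no common maximizer. Hence $\rho(\mathbf I_A+\mathbf I_B)<\rho(\mathbf I_A)+\rho(\mathbf I_B)$. The estimator is not monotone, however small $\kappa$ is.

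**Example 5.5.** Let $(\mathcal F_t)_{t\le T}$ be the augmented filtration of a one dimensional Brownian motion $W$, with $\mathcal F=\mathcal F_T$. Let $\rho$ be the $g$-expectation with $g(z)=|z|$, as in [12, Example 5.3]. Then $\mathcal P$ consists of the Girsanov measures $P^\mu$ with drift $|\mu|\le1$. For $\mathcal C=\mathcal F_t$ with $t<T$, (H1) and (H2) hold and $\mathcal P$ is stable (see [4]). So the estimator is local.

It is not monotone. Indeed, take
$$A=\{|W_T-W_t|<1\}\subset B=\{W_T-W_t>-1\}.$$
If $\Phi$ were comonotonic additive, then by (3.1) a single $P^\mu$ would attain both $\Phi(\mathbf I_A)$ and $\Phi(\mathbf I_B)$. On $[t,T)$, the solution of the BSDE with terminal value $\mathbf I_B$ is
$$y_s=F\Big(\frac{W_s-W_t+1+T-s}{\sqrt{T-s}}\Big),$$
where $F$ is the standard normal distribution function. So $z_s>0$, and
$$\Phi(\mathbf I_B)-P^\mu(B|\mathcal F_t)=E_{P^\mu}\Big[\int_t^T(1-\mu_s)z_s\,ds\,\Big|\,\mathcal F_t\Big].$$
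This forces $\mu=1$ on $[t,T]$. But then $P^\mu(A|\mathcal F_t)<P_0(A|\mathcal F_t)\le\Phi(\mathbf I_A)$, a contradiction.

Finally, combining Theorem 4.7 with a theorem of Delbaen gives a statement about the whole filtration.

**Corollary 5.6.** *On the Brownian space of Example 5.5, let $\rho$ be continuous from above and proper with respect to $P_0$. Then $\rho(\cdot|\mathcal F_t)$ is monotone for every $t\in[0,T)$ if and only if $\rho$ is linear.*

**Proof.** Suppose that all these estimators are monotone. By Theorem 4.7, $\mathcal P$ is stable for each $\mathcal F_t$, and the case $t=0$ shows that $\rho$ is comonotonic additive. By Theorem A.3, the elements of $\mathcal P$ agree on each $\mathcal F_t$ with $t<T$, and hence on $\mathcal F_T$. The converse is clear. ∎

## Appendix A. Some basic results

A functional $x^*$ *strongly exposes* a set $D$ if there is $x\in D$ such that every sequence in $D$ with $x^*(x_n)\to\sup_Dx^*$ converges to $x$ in norm. We use the following form of the Lindenstrauss–Troyanski theorem (see [13], and also [2]).

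**Theorem A.1.** *The functionals which strongly expose a nonempty weakly compact convex subset of a Banach space form a dense $G_\delta$ subset of the dual.*

The next result is a conditional version of Lyapunov's theorem (cf. [7]). We include a proof by the method of Lindenstrauss [15].

**Theorem A.2.** *Assume (H2). Let $f_1,f_2\in L^1(P_0)$ and $\varphi\in\mathbb F$ with $|\varphi|\le1$. There is a sign $\epsilon$, equal to $\varphi$ on $\{|\varphi|=1\}$, such that $E_{P_0}[\epsilon f_k|\mathcal C]=E_{P_0}[\varphi f_k|\mathcal C]$ for $k=1,2$.*

**Proof.** The $[-1,1]$-valued variables satisfying these requirements form a nonempty, convex, weak* compact set. Let $\epsilon$ be an extreme point. Suppose that $D=\{|\epsilon|\le1-\delta\}$ is not null for some $\delta>0$.

By (H2), split $D$ into four sets $D_l$ of equal conditional probability. By Gaussian elimination, choose a $\mathcal C$-measurable unit vector $(a_l)$ in the kernel of the $2\times4$ matrix $(E_{P_0}[f_k\mathbf I_{D_l}|\mathcal C])$. Put $h=\sum_la_l\mathbf I_{D_l}$. Then $E_{P_0}[h^2]=P_0(D)/4>0$, and both $\epsilon\pm\delta h$ belong to the set. This contradicts extremality. ∎

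**Theorem A.3** (Delbaen [6, Theorem 9], in our notation). *Suppose that $\rho$ is continuous from above, proper and comonotonic additive, that $\mathcal P$ is stable, and that (H2) holds. Then $\rho$ is linear on $\mathbb C$.*
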